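# Separation Minimizes the Bit Error Rate to Second Order in the AWGN Channel

Claude

*Autonomous unpublished manuscript*

*Abstract*— The smallest bit error rate (BER) with which $k$ independent equiprobable bits can be sent over $n$ uses of the AWGN channel is studied for arbitrary constellations, bit mappings and decoders. For every fixed BER $0<\beta<1/2$, under a peak or an average energy constraint, the largest $k$ is shown to satisfy
$$k(\ln 2-h_2(\beta))=nC-(1+o(1))\sqrt{Vn\ln n},$$
where $h_2$ is the binary entropy, $C$ the capacity and $V$ the dispersion. Lossy compression followed by channel coding is therefore optimal to second order. The second-order term is also found for every subexponentially vanishing BER. Under the peak constraint, at rates a fixed margin above the critical rate where the sphere-packing bound is at most $n^{-1/2-\delta}$, the best BER is within a constant factor of the best block error rate. The main tool is a rigidity theorem: at bounded rate and SNR, a receiver that nearly meets Fano's inequality for the bits can also estimate the transmitted signal almost exactly.

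## I. INTRODUCTION

A communication system is usually optimized for its bit error rate (BER) or for its symbol (block) error rate (SER). Loyka, Gagnon and Kostina [1][2] studied both as functions of the SNR, for arbitrary constellations and bit mappings. They proved convexity for codes whose decision regions contain the hardened noise spheres, concluded that power sharing does not help such codes, and conjectured convexity for all capacity-achieving codes. They also stressed that results on the SER do not carry over to the BER.

The same distinction appears when the code itself is optimized. The best SER is known very precisely. Shannon [3] found it up to a constant factor between the critical rate and capacity. At a fixed SER, the largest number of bits is known up to a bounded term [4]–[7].

Much less is known about the best BER. Below capacity, the elementary bounds $\mathrm{SER}/k\le\mathrm{BER}\le\mathrm{SER}$ leave a factor of $k$, which is the gain that an ideal Gray mapping would provide. At a fixed BER, the problem is one of joint source-channel coding under an average distortion criterion. It has been known since Pilc [8] that separate source and channel coding approaches the Shannon limit at speed $\sqrt{\ln n/n}$. Kochman, Ordentlich and Polyanskiy [9] proved a lower bound of order $1/\sqrt n$ for the binary symmetric channel with bandwidth expansion. Results on excess distortion [10] do not settle the question, since a code might lose very little when the noise is slightly too strong. To our knowledge, the second-order term has not been determined for the AWGN channel.

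We determine this term, including its constant, for every BER that stays away from $1/2$ and is not exponentially small (Theorem 2). For small error rates under a peak energy constraint, we show that the sphere-packing bound holds for the BER up to a constant factor (Theorem 3).

The underlying reason concerns the shape of the error curve: a code that attains the Shannon limit cannot degrade gracefully (Section V). We apply this fact to each radius of the hardened noise separately (Section VI). The finite-length convexity conjecture of [1] is not addressed here.

## II. SYSTEM MODEL

The message $B$ is uniform on $\{0,1\}^k$. An encoder is an arbitrary map $\mathbf s:\{0,1\}^k\to\mathbb R^n$, which specifies both the constellation and the bit mapping. The receiver observes
$$\mathbf r=\mathbf s(B)+\boldsymbol\xi,\qquad \boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I).$$
At SNR $\gamma>0$, the *peak constraint* is $|\mathbf s(b)|^2\le n\gamma$ for all $b$. The *average constraint* is $\mathbb E|\mathbf s(B)|^2\le n\gamma$. A decoder is an arbitrary map $\mathbf r\mapsto\hat B\in\{0,1\}^k$, and
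$$\mathrm{BER}=\mathbb E\,d(B,\hat B)/k,\qquad \mathrm{SER}=\Pr\{\hat B\ne B\},$$
where $d$ is the Hamming distance.

Information is measured in nats, and $K=k\ln2$. We write $H$ for entropy, $h$ for differential entropy, $h_2$ for binary entropy and $D$ for relative entropy. Fano's inequality for bits is
$$H(B|\hat B)\le k\,h_2(\mathrm{BER}). \tag{1}$$
The capacity and dispersion are
$$C=C(\gamma)=\tfrac12\ln(1+\gamma),\qquad V=\frac{\gamma(\gamma+2)}{2(\gamma+1)^2}.$$
The symbols $\lesssim$ and $\asymp$ hide positive constants that depend on neither $n$ nor the code. Throughout, $n$ is sufficiently large.

## III. THE BEST SYMBOL ERROR RATE

We recall the results for the SER that are needed for comparison. For a rate $R>0$, put
$$\rho(R)=\frac{\gamma e^{-2R}}2\left(1+\sqrt{1+\frac4{\gamma(1-e^{-2R})}}\right)-1,\qquad E(R)=\int_R^C\rho(t)\,dt .$$
Then $\rho'<0$, $\rho(C)=0$ and $\rho'(C)=-1/V$. Below capacity, $E$ is the sphere-packing exponent, and the critical rate is the solution of $\rho(R)=1$. For $R<C$ define
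$$\Pi_n(R)=\rho(R)^{-1}\,n^{-(1+\rho(R))/2}\,e^{-nE(R)}.$$
This is the order of Shannon's sphere-packing bound.

**Theorem 1 (cf. [3][11]):** Fix $\gamma,\delta>0$. Let $R=n^{-1}\ln M$ satisfy $\rho(R)\le1-\delta$ and $R\le C-n^{-1/2}$. There is a code with $M$ codewords of energy $n\gamma$ and $\mathrm{SER}\lesssim\Pi_n(R)$.

The Appendix includes a short proof, since we need uniformity in $R$.

## IV. THE BEST BIT ERROR RATE

Let $k^*(n,\beta)$ be the largest $k$ for which some encoder and decoder achieve $\mathrm{BER}\le\beta$.

**Theorem 2:** Fix $\gamma>0$. Let $\beta_n>0$ satisfy $\limsup\beta_n<1/2$ and $\ln(1/\beta_n)=o(n)$. Put
$$\varepsilon_n=\min\{\beta_n,n^{-1/2}\},\qquad x_n=\sqrt{2nV\ln(1/\varepsilon_n)} .$$
Under either energy constraint,
$$k^*(n,\beta_n)\,\bigl(\ln2-h_2(\beta_n)\bigr)=nC-(1+o(1))\,x_n . \tag{2}$$
This is attained by lossy compression followed by an equal-energy channel code.

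**Proof:** See Appendix.

For a fixed BER, $x_n=\sqrt{Vn\ln n}$, which does not depend on the BER. The corresponding penalty at a fixed SER is only of order $\sqrt n$ under the peak constraint [4].

Since (2) holds under both constraints, sharing power among codewords gives no gain in the first two orders. This complements the observation on power sharing in [1]. At a fixed SER, by contrast, power sharing improves even the first-order term [12].

**Theorem 3:** Fix $\gamma,\delta>0$. Let $R=K/n\in[\delta,C)$ and suppose that $\Pi_n(R)\le n^{-1/2-\delta}$. Under the peak constraint:

a) every encoder and decoder satisfy $\mathrm{BER}\gtrsim\Pi_n(R)$;

b) if also $\rho(R)\le1-\delta$, the smallest BER and the smallest SER are both $\asymp\Pi_n(R)$.

**Proof:** See Appendix.

In the range of part (b), a code whose SER is within a constant factor of the optimum loses, on average, a constant fraction of its bits per block error. This holds for every bit mapping, so the Gray approximation $\mathrm{BER}\approx\mathrm{SER}/k$ never applies to such a code.

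The exponent $1/2$ in the hypothesis cannot be reduced. The construction for Theorem 2 achieves $\mathrm{BER}\le n^{-1/2}$ at every rate $R\le C$.

## V. CAN A GOOD CODE DEGRADE GRACEFULLY?

In this section $B$ may have any distribution on $\{0,1\}^k$, and the channel need only be close to Gaussian. Let $X\in\mathbb R^n$ be a function of $B$, and let $Y$ be the output of a channel with input $X$. Let $U=u(Y)$ be a decoder with BER $\beta$. Define
$$D_0=\mathbb E\,D\bigl(P_{Y|X}\,\|\,\mathcal N(X,\mathbf I)\bigr),\qquad \Delta=k\,h_2(\beta)-H(B|Y),$$
$$\mathrm{mmse}=\mathbb E\,|X-\mathbb E[X|Y]|^2 .$$
By (1), the *slack* $\Delta$ is nonnegative.

**Theorem 4:**

a) For all $A,\eta>0$ there is $\varepsilon>0$ such that the following holds for large $n$. If $k\le An$, $|X|^2\le An$, $D_0\le\varepsilon n$ and $\Delta\le\varepsilon n$, then $\mathrm{mmse}\le\eta n$.

b) In all cases, $\mathrm{mmse}\le 8k\,h_2(\beta)+4D_0$.

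**Proof:** See Appendix.

Part (a) places no restriction on $\beta$. An efficient receiver may get many bits wrong, but it must know the signal. The proof uses both the finite reconstruction alphabet and the continuous channel output. Uncoded transmission shows that the analogous statement is false for bits over the binary symmetric channel, and for a Gaussian source over the AWGN channel.

**Corollary 4.1:** Let $0\le\beta<1/2$. Consider peak-constrained codes with $k/n\to C(\gamma_0)/(\ln2-h_2(\beta))$ whose BER at SNR $\gamma_0$ tends to $\beta$. Scale the codes to SNR $\gamma$ and decode them optimally.

a) For every $\gamma\ge\gamma_0$, the BER tends to $\beta$.

b) There is $c=c(\beta,\gamma_0)>0$ such that $\liminf\mathrm{BER}\ge\beta+c$ for every $\gamma<\gamma_0$.

**Proof:** The mutual information $I(\gamma)$ is concave, and $I'(\gamma)=\mathrm{mmse}/2\gamma$ [13]. By (1), $I(\gamma_0)=nC(\gamma_0)-o(n)$ and the slack at $\gamma_0$ is $o(n)$. Theorem 4 gives $I'(\gamma_0)=o(n)$. Hence $I(\gamma)=I(\gamma_0)+o(n)$ for $\gamma>\gamma_0$. Part (a) follows from (1), since the optimal BER is nonincreasing in $\gamma$.

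For $\gamma_0/2\le\gamma<\gamma_0$, concavity and $I(\gamma)\le nC(\gamma)$ give $I'(\gamma)\ge nC'(\gamma_0)-o(n)$. By Theorem 4, the slack at $\gamma$ is at least $\varepsilon n$, with $\varepsilon$ independent of $\gamma$. Thus $k\,h_2(\mathrm{BER})\ge k\,h_2(\beta)+\varepsilon n-o(n)$. Smaller values of $\gamma$ follow by monotonicity. Q.E.D.

The limiting error curve therefore jumps at $\gamma_0$ and is flat above it. The corresponding jump of the MMSE is known for codes with vanishing SER [14]. For Gaussian sources, schemes that are optimal at one SNR can keep improving above it [15].

## VI. ENTROPY IN HARDENED NOISE

Gaussian noise blurs the jump over about $\sqrt n$ nats. To locate it more precisely, we write the channel as a mixture of channels with bounded noise. A similar decomposition is used in [9].

Let $B$ be uniform on a subset of $\{0,1\}^k$. Let $\mathbf s(b)=\sqrt{n\gamma}\,\mathbf e_b$, where the $\mathbf e_b$ are distinct unit vectors. Let $\mu$ be the uniform probability measure on the unit sphere, and let $p(u)=\mu\{\mathbf y:\langle\mathbf e,\mathbf y\rangle\ge u\}$ be the measure of a cap.

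Write $\mathbf r=t\mathbf y$ with $|\mathbf y|=1$. Put $u=\langle\mathbf e_B,\mathbf y\rangle-\mathcal E/(t\sqrt{n\gamma})$, where $\mathcal E$ is an independent standard exponential variable. Given $B$, the density of $(t,u,\mathbf y)$ is proportional to
$$t^n\exp\bigl(-t^2/2+\sqrt{n\gamma}\,tu\bigr)\,\mathbf 1\{\langle\mathbf e_B,\mathbf y\rangle\ge u\}. \tag{3}$$
So $(t,u)$ is independent of $B$. Given $(t,u)$ and $B$, the direction $\mathbf y$ is uniform on a cap around $\mathbf e_B$. Call $L=-\ln p(u)$ the *level*.

The *cap channel of level* $\ell$ outputs a uniform point of the cap of measure $e^{-\ell}$ around $\mathbf e_B$. For this channel, define:

- $H(\ell)$, the conditional entropy of $B$;
- $\beta(\ell)\le1/2$, the minimum BER;
- $\Delta(\ell)=k\,h_2(\beta(\ell))-H(\ell)$, the slack;
- $m(\ell)=\mathbb E|\mathbf e_B-\mathbf e_{B'}|^2$, where $B'$ is an independent sample from the posterior.

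Revealing $L$ to the receiver can only help, and the cap channel carries at most $\ell$ nats. Hence
$$\mathrm{BER}\ge\mathbb E\,\beta(L),\qquad H(\ell)\ge H(B)-\ell. \tag{4}$$

**Lemma 1:** Let $\gamma$ and $R=\ell/n$ range over compact subsets of $(0,\infty)$. The density $g$ of $L$ satisfies
$$g(\ell)\asymp n^{-(1+\rho(R))/2}e^{-nE(R)},\qquad \Pr\{L\le\ell\}\lesssim n\,e^{\ell}g(\ell). \tag{5}$$
For every $\delta>0$, $\Pr\{|L-nC|>\delta n\}$ is exponentially small.

**Proof:** See Appendix.

The next result plays the role of the I-MMSE relation for the cap channel.

**Theorem 5:** For $\ell/n$ in a compact subset of $(0,\infty)$, the function $H$ is absolutely continuous, $-H'(\ell)\lesssim1$, and
$$H(\ell)-H(\ell+1)\lesssim m(\ell)^{1/4}.$$

**Proof:** See Appendix.

**Corollary 5.1:** Let $k=O(n)$, and let $\ell/n$ lie in a compact subset of $(0,\infty)$.

a) For every $\eta>0$ there is $\varepsilon>0$ such that $\Delta(\ell)\le\varepsilon n$ implies $H(\ell)-H(\ell+1)\le\eta$.

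b) $H(\ell)-H(\ell+1)\lesssim\beta(\ell)^{1/5}+(\ln n/n)^{1/4}$.

**Proof:** Let $\theta$ be the angular radius of the cap. Put
$$X=\sqrt n\cot\theta\;\mathbf e_B,\qquad Y=(\sqrt n/\sin\theta+\tau)\,\mathbf y,$$
where $\tau$ is independent and uniform on $[0,1]$. Then $Y$ is equivalent to $\mathbf y$ as an observation of $B$, and
$$|Y-X|^2\le n+2\tau\sqrt n\sin\theta+1,$$
$$h(Y|X)=\tfrac n2\ln(2\pi e)+\tfrac12\sqrt n\sin\theta+O(\ln n).$$
Therefore $D_0=\frac n2\ln2\pi+\frac12\mathbb E|Y-X|^2-h(Y|X)=O(\ln n)$. Also $\mathrm{mmse}\asymp n\,m(\ell)$. Now combine Theorems 4 and 5, using $h_2(\beta)\lesssim\beta^{4/5}$. Q.E.D.

Thus, as the noise weakens, the receiver gains information at an appreciable rate only at levels where its bit decisions are far from efficient. A good code must confine these levels to the tail of $L$. This is the source of the penalty in (2).

## VIII. APPENDIX

We write $\mathcal N$ for $\mathcal N(\mathbf 0,\mathbf I)$. We use the inverse logarithmic Sobolev inequality [16][17]: if $\lambda$ is a probability measure on $\mathbb R^n$ with density $e^{-\psi}$, where $\psi$ is smooth and strongly convex, then
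$$\int\ln\det\nabla^2\psi\;d\lambda\le2\bigl(h(\mathcal N)-h(\lambda)\bigr). \tag{6}$$

**Lemma 2:** For all $A,A',\delta>0$ there is $\varepsilon>0$ such that the following holds for large $n$. Let $\pi$ be a finitely supported probability measure on $\{|x|^2\le An\}$, and put $\varphi(v)=\ln\sum_x\pi(x)e^{\langle x,v\rangle}$. Suppose that some probability measure $\nu$ with mean zero satisfies
$$D(\nu\|\mathcal N)\le A'n,\qquad \int\varphi\,d\nu\le\varepsilon n .$$
Call $x$ *light* if the ball of radius $\delta\sqrt n$ around it has $\pi$-mass at most $e^{-\delta n}$. Then the set $S$ of light points has $\pi(S)<e^{-\varepsilon n}$.

**Proof:** Suppose that $\pi(S)\ge e^{-\varepsilon n}$. Let $\pi_S$ be $\pi$ conditioned on $S$, let $\bar x$ be its mean, and put
$$f(v)=\ln\sum_x\pi_S(x)e^{\langle x-\bar x,v\rangle}.$$
The function $f$ is convex, $f\ge f(0)=0$, and $\int f\,d\nu\le2\varepsilon n$.

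Let $\lambda$ have density proportional to $\exp(-f(v)/\varepsilon-|v|^2/2)$. It minimizes $D(\cdot\|\mathcal N)+\varepsilon^{-1}\int f$. Comparison with $\nu$ gives $D(\lambda\|\mathcal N)\le(A'+2)n$. Since $h(\mathcal N)-h(\lambda)\le n/2+D(\lambda\|\mathcal N)$, (6) yields
$$\int\ln\det(\mathbf I+\nabla^2f/\varepsilon)\,d\lambda\le(2A'+5)n .$$
Integration by parts gives $\int\langle v+\nabla f/\varepsilon,v\rangle\,d\lambda=n$, so $\int\langle\nabla f,v\rangle\,d\lambda\le\varepsilon n$. Both integrands are nonnegative. By Markov's inequality, some $v$ satisfies
$$\ln\det(\mathbf I+\nabla^2f(v)/\varepsilon)\le3(2A'+5)n,\qquad\langle\nabla f(v),v\rangle\le3\varepsilon n .$$

Let $\pi^*(x)\propto\pi_S(x)e^{\langle x,v\rangle}$. Then
$$D(\pi^*\|\pi)=\langle\nabla f(v),v\rangle-f(v)-\ln\pi(S)\le4\varepsilon n. \tag{7}$$
The covariance of $\pi^*$ is $\nabla^2f(v)$. At most $j=6(2A'+5)n/\ln(1/\varepsilon)$ of its eigenvalues exceed $\sqrt\varepsilon$. So at least half of the mass of $\pi^*$ lies within distance $(2\sqrt\varepsilon\,n)^{1/2}$ of an affine subspace of dimension at most $j$.

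For small $\varepsilon$, this part of $S$ is covered by $(1+8\sqrt A/\delta)^j\le e^{\delta n/2}$ balls of radius $\delta\sqrt n/2$. Each such ball that meets $S$ has $\pi$-mass at most $e^{-\delta n}$. We have found a set with $\pi^*$-mass at least $1/2$ and $\pi$-mass at most $e^{-\delta n/2}$. Hence $D(\pi^*\|\pi)\ge\delta n/4-\ln2$, which contradicts (7) for small $\varepsilon$. Q.E.D.

**Proof of Theorem 4:** Put $Z=Y-X$. Given $Y$, draw an independent posterior sample $B'$, with signal $X'$. Since $\mathbb E|Y-X'|^2=\mathbb E|Y-X|^2$,
$$\mathbb E\langle X'-X,Z\rangle=\tfrac12\mathbb E|X'-X|^2=\mathrm{mmse}. \tag{8}$$
A law with mean $z$ has divergence at least $|z|^2/2$ from $\mathcal N$. So for any random variable $G$,
$$\mathbb E\,\bigl|\mathbb E[Z|B,G]\bigr|^2\le2\bigl(I(G;Y|B)+D_0\bigr). \tag{9}$$

For part (b), note that $\mathbb E\,d(B,B')\le2\beta k$. Hence $I(B';Y|B)\le H(B'|B)\le2k\,h_2(\beta)$. Now apply the Cauchy–Schwarz inequality to (8), and use (9) with $G=B'$.

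For part (a), it suffices to show that $D_0=o(n)$ and $\Delta=o(n)$ imply $\mathrm{mmse}=o(n)$. We may assume $\beta\le1/2$, by complementing the decoder. We may also assume that $\beta$ converges. The variational formula for divergence gives $\mathbb E|Z|^2\le4D_0+2n\ln2=O(n)$.

*Step 1: a finite-rate description of $Y$ decorrelates $X$ and $Y$.* The Gaussian side observation used here is a device from [18]. By (1), $I(B;Y|U)\le\Delta$. Let $V_t=\sqrt t\,Y+Z_0$, with $Z_0\sim\mathcal N$ independent of everything else. Apply the I-MMSE relation [13] to both terms of
$$I(B;V_t|U)=I(Y;V_t|U)-I(Y;V_t|B,U).$$
This gives
$$\frac12\int_0^1\mathbb E\,\bigl|\mathbb E[Y|B,U,V_t]-\mathbb E[Y|U,V_t]\bigr|^2dt=I(B;V_1|U)\le\Delta .$$
Fix $t\le1$ at which the integrand is $o(n)$. Put $T=(U,V_t)$ and $\bar Y=\mathbb E[Y|T]$. Then
$$\mathbb E\langle X,Y-\bar Y\rangle=\mathbb E\langle X,\mathbb E[Y|B,T]-\bar Y\rangle=o(n). \tag{10}$$

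Let $\nu_T$ be the law of $Y-\bar Y$ given $T$. We have $I(Y;T)\le K+\frac12\mathbb E|Y|^2=O(n)$ and $h(Y)\ge h(Y|X)\ge-D_0$. Thus $h(Y|T)\ge-O(n)$, and
$$\mathbb E\,D(\nu_T\|\mathcal N)=O(n). \tag{11}$$

Let $\pi_y(x)\propto\Pr\{X=x\}e^{-|y-x|^2/2}$. Put $\pi=\pi_{\bar Y}$, and define $\varphi$ from $\pi$ as in Lemma 2. Then $\pi_Y(x)=\pi(x)\exp(\langle x,Y-\bar Y\rangle-\varphi(Y-\bar Y))$, so
$$\mathbb E\,D(P_{X|Y}\|\pi)+\mathbb E\int\varphi\,d\nu_T=\mathbb E\,D(P_{X|Y}\|\pi_Y)+\mathbb E\langle X,Y-\bar Y\rangle .$$
The first term on the right is at most $D_0$, by the chain rule. The second is $o(n)$, by (10). Also $\int\varphi\,d\nu_T\ge0$, by Jensen's inequality. Using convexity of divergence, we obtain
$$\mathbb E\,D(P_{X|T}\|\pi)=o(n),\qquad\mathbb E\int\varphi\,d\nu_T=o(n). \tag{12}$$

*Step 2: a second look at $X$ is almost useless.* Fix $\delta\in(0,1)$. By (11) and (12), for a large enough $A'$, Lemma 2 applies to $(\pi,\nu_T)$ with probability at least $1-\delta-o(1)$. When it applies,
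$$\Pr\{X\text{ is light}\,|\,T\}\le\frac{D(P_{X|T}\|\pi)+\ln2}{\varepsilon n}.$$
So $X$ is light with probability at most $\delta+o(1)$.

Choose a maximal set of non-light signals with pairwise distances above $2\delta\sqrt n$. It has at most $e^{\delta n}$ elements. Let $\hat X$ be the element nearest to $X$, or $\mathbf 0$ if $X$ is light. Then
$$H(\hat X|T)\le\delta n+1,\qquad\mathbb E|X-\hat X|^2\lesssim\delta n .$$
Let $Y_1$ be a second, conditionally independent channel output for the same $X$. Then
$$I(B;Y_1|Y)\le I(X;Y_1|T)\le H(\hat X|T)+\mathbb E\,D\bigl(P_{Y_1|X}\|\mathcal N(\hat X,\mathbf I)\bigr).$$
The last term equals
$$D_0+\mathbb E\langle Y_1-X,X-\hat X\rangle+\tfrac12\mathbb E|X-\hat X|^2\lesssim\sqrt\delta\,n .$$
Since $\delta$ is arbitrary, $I(B;Y_1|Y)=o(n)$.

*Step 3: the two looks give almost the same decision.* Assume here that $\lim\beta<1/2$. Put $U_1=u(Y_1)$ and $\tau=\mathbb E\,d(U,U_1)/k$, so that $\tau\le1/2$. At a uniformly chosen position, the two decisions:

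- disagree with probability $\tau$;
- are both wrong with probability $\beta-\tau/2$;
- are both right with probability $1-\beta-\tau/2$.

If $\beta=0$, then $\tau=0$. Otherwise, bounding entropy by cross-entropy gives
$$\frac{H(B|U,U_1)}k\le\tau\ln2-(\beta-\tfrac\tau2)\ln\beta-(1-\beta-\tfrac\tau2)\ln(1-\beta)=h_2(\beta)+\tau\ln\bigl(2\sqrt{\beta(1-\beta)}\bigr).$$
By Step 2, $H(B|U,U_1)\ge H(B|Y,Y_1)\ge k\,h_2(\beta)-o(n)$. The last logarithm is negative and bounded away from zero. Hence $k\tau=o(n)$, and so $k\,h_2(\tau)=o(n)$.

*Step 4: conclusion.* Let $Y'$ be a fresh channel output for $X'$. We claim that
$$H(B|Y')\le k\,h_2(\beta)+o(n).$$
This is trivial if $\beta\to1/2$. Otherwise, note that $(B',Y,Y')$ has the law of $(B,Y,Y_1)$. The triangle inequality gives $\mathbb E\,d(B,u(Y'))\le k(\beta+\tau)$, and the claim follows from (1) and Step 3.

Since $B\to Y\to B'\to Y'$ is a Markov chain,
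$$I(Y';Y|B)\le I(Y';B')-I(Y';B)=H(B|Y')-H(B|Y)=o(n).$$
By (9) with $G=Y'$, $\mathbb E\langle Y'-X,Z\rangle=o(n)$. By (9) with constant $G$, the conditional mean of $Y'-X'$ given $B'$ has mean square $o(n)$. So $\mathbb E\langle Y'-X',Z\rangle=o(n)$. Subtracting and using (8) gives $\mathrm{mmse}=o(n)$. Q.E.D.

**Proof of Theorem 5:** Let there be $M$ messages. Let $\theta$ be the angular radius of the caps, which stays in a compact subset of $(0,\pi/2)$. Let $P(\theta)=e^{-\ell}$ be their measure, and put $a=P/P'$. Then $d\ell/d\theta=-1/a(\theta)$, and
$$a(\theta)=\sin\theta\int_0^1\frac{z^{n-2}\,dz}{\sqrt{1-z^2\sin^2\theta}} .$$
In particular, $0\le a'/a\le\cot\theta+\tan\theta$.

Let $\theta_i(\mathbf y)$ be the angle between $\mathbf y$ and $\mathbf e_i$. Let $N(\mathbf y)$ be the number of closed caps containing $\mathbf y$. The posterior is uniform on these $N$ messages, so
$$H=\frac F{MP},\qquad F=\int N\ln N\,d\mu .$$
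Let $\sigma_j$ be the surface measure on the boundary of cap $j$, normalized to have total mass $P'$. By the coarea formula, $F$ is absolutely continuous and
$$F'=\sum_j\int\Bigl[\ln N+(N-1)\ln\frac N{N-1}\Bigr]d\sigma_j .$$
Here and below, terms containing $\ln(N/(N-1))$ are zero when $N=1$.

The vector field $\mathbf v_i=a(\theta_i)\nabla\theta_i$ has divergence $1$ on cap $i$. Apply the divergence theorem to $\ln N\sum_{i:\theta_i\le\theta}\mathbf v_i$ on each cell of the arrangement of caps, and add the results:
$$F=\sum_j\int\Bigl[a(\theta)\ln N+\ln\frac N{N-1}\sum_{i\ne j:\,\theta_i\le\theta}\langle\mathbf v_i,\nabla\theta_j\rangle\Bigr]d\sigma_j .$$
Therefore
$$-\frac{dH}{d\ell}=\frac{aF'-F}{MP}=\frac1{MP'}\sum_j\int\ln\frac N{N-1}\sum_{i\ne j:\,\theta_i\le\theta}\Bigl(1-\frac{\langle\mathbf v_i,\nabla\theta_j\rangle}{a(\theta)}\Bigr)d\sigma_j .$$

Each bracket is at most $2$. It is also $O(|\mathbf e_i-\mathbf e_j|)$. Indeed, when this distance is small, $\theta_i-\theta$ and $\nabla\theta_i-\nabla\theta_j$ are at most of that order, and $a'/a$ is bounded near $\theta$. Since $\ln(N/(N-1))\le2/N$, we get
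$$-H'(\ell)\lesssim\mathbb E\,Q,\qquad Q=\frac1{N^*}\sum_{i:\,\theta_i\le\theta_B}|\mathbf e_i-\mathbf e_B|\le2 .$$
Here $N^*=\#\{i:\theta_i\le\theta_B\}$, and $\mathbf y$ is uniform on the boundary of the transmitted cap.

On the cap channel of level $\ell$, the variable $-\ln P(\theta_B)$ has density at least $1/e$ on $[\ell,\ell+1]$. Integration gives $H(\ell)-H(\ell+1)\lesssim\mathbb E_\ell Q$, where $\mathbb E_\ell$ refers to this channel. Given its output, $N^*$ is uniform on $\{1,\dots,N\}$. Split according to whether $N^*\le zN$:
$$\mathbb E_\ell Q\le2z+z^{-1}\mathbb E_\ell|\mathbf e_{B'}-\mathbf e_B|\le2z+z^{-1}m(\ell)^{1/2}.$$
Optimizing over $z>0$ completes the proof. Q.E.D.

**Proof of Lemma 1:** By (3), the density of $u$ is proportional to $q(u)p(u)$, where
$$q(u)=\int_0^\infty t^ne^{-t^2/2+\sqrt{n\gamma}\,tu}\,dt .$$
Under the normalized integrand, $\mathbb Et^2-\sqrt{n\gamma}\,u\,\mathbb Et=n+1$ by integration by parts, and $\operatorname{Var}t\le1$ by strong log-concavity. Hence, for $u$ in a compact subset of $(0,1)$,
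$$(\ln q)'=\sqrt{n\gamma}\,\mathbb Et=\tfrac n2\bigl(\gamma u+\sqrt{\gamma^2u^2+4\gamma}\bigr)+O(1).$$
The standard estimates for caps are
$$p(u)\asymp n^{-1/2}(1-u^2)^{n/2},\qquad-(\ln p)'=\frac{nu}{1-u^2}+O(1).$$
With $R_u=-\frac12\ln(1-u^2)$, it follows that
$$\frac{d\ln(qp)}{dR_u}=n\rho(R_u)+O(1),\qquad\ell=nR_u+\tfrac12\ln n+O(1).$$
So $g(\ell)\asymp c_n\,n^{-\rho(R)/2}e^{-nE(R)}$ for some normalizing factor $c_n$.

By its definition, $u$ concentrates at $\sqrt{\gamma/(1+\gamma)}$, with exponentially small probability of any fixed deviation. This proves the last assertion of the lemma. Integrating $g$ near $nC$ then gives $c_n\asymp n^{-1/2}$. The second bound in (5) follows from $p\le1$ and $\int_{-\infty}^uq\lesssim q(u)$. Q.E.D.

**Proof of Theorem 1:** Draw the codewords independently and uniformly on the sphere. An error requires a second codeword in the cap of measure $e^{-L}$ around $\mathbf y$. So the mean SER is at most $\mathbb E\min\{1,e^{nR-L}\}$.

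For a small fixed $R_1$, the event $L\le nR_1$ has probability exponentially smaller than $\Pi_n(R)$, by (5). For a large fixed $R_2$, the contribution of $L\ge nR_2$ is also negligible. In between, convexity of $E$ and (5) give
$$g(\ell)\lesssim g(nR)\,e^{-\rho(R)(nR-\ell)}\quad(\ell\le nR),\qquad g(\ell)\lesssim g(nR)\,e^{(1-\delta/2)(\ell-nR)}\quad(\ell\ge nR).$$
The mean SER is therefore $\lesssim g(nR)/\rho(R)\asymp\Pi_n(R)$. Q.E.D.

In the two remaining proofs we may take the codewords to be distinct whenever Section VI is used. Indeed, the BER of a fixed decoder is continuous in the codewords.

**Proof of Theorem 2:** Note that $\sqrt n=o(x_n)$ and $x_n=o(n)$. By (1), only $k=O(n)$ needs to be considered.

*Achievability.* Put $\varepsilon'=\varepsilon_n/\ln n$ and $r=\lfloor(\beta_n-\varepsilon')k\rfloor$. The greedy algorithm covers $\{0,1\}^k$ by $M\le(k+1)2^k/\binom kr$ Hamming balls of radius $r$. Since $k\,h_2(\varepsilon')=O(\sqrt n)$,
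$$\ln M\le k(\ln2-h_2(\beta_n))+O(\sqrt n).$$
Fix $\eta>0$. By Theorem 1, there is an equal-energy code of log-size $nC-(1+\eta)x_n+o(1)$ with SER at most $\varepsilon'$. When $M$ does not exceed its size, use it to send the index of a ball containing $B$. A random assignment of indices to codewords handles their unequal probabilities. The decoder outputs the center of the decoded ball, so $\mathrm{BER}\le r/k+\varepsilon'\le\beta_n$.

*Converse for equal energies.* Suppose that:

- $B$ is uniform on a subset of $\{0,1\}^k$ of density at least $n^{-3}$;
- all codewords have energy $n\gamma_n$, with $\gamma_n\to\gamma$;
- the minimum BER $\beta$ is at most $\beta_n\ln n$.

Write $C_n=C(\gamma_n)$ and $x=x_n$. We claim that
$$K-k\,h_2(\beta)\le nC_n-(1-o(1))\,x. \tag{13}$$

Suppose instead that $K-k\,h_2(\beta)\ge nC_n-(1-3\eta)x$ for infinitely many $n$, with a small fixed $\eta>0$. Put $J(\ell)=K-H(\ell)$. By (4) and concavity of $h_2$,
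$$J(\ell)\le\min\{\ell+3\ln n,\,K\},\qquad K-k\,h_2(\beta)\le\mathbb EJ(L)-\mathbb E\Delta(L). \tag{14}$$
By Lemma 1, $\mathbb EJ(L)\le nC_n+O(\sqrt n)$. Hence $\mathbb E\Delta(L)\le2x$.

Let $W=\{\ell:|\ell-nC_n|\le(1-\eta)x\}$. By (5), $g\ge n^{-1/2}\varepsilon_n^{1-\eta}$ on $W$. Choose $\varepsilon$ by Corollary 5.1(a), so that $J(\ell+1)-J(\ell)\le\eta/2$ whenever $\Delta(\ell)\le\varepsilon n$. Let $O=\{\ell\in W:\Delta(\ell)>\varepsilon n\}$. Its Lebesgue measure $|O|$ is $o(x)$, as the following two cases show.

(i) If $\varepsilon_n=n^{-1/2}$, then $2x\ge\mathbb E\Delta(L)\ge\varepsilon n^{\eta/2}|O|$.

(ii) If $\varepsilon_n=\beta_n$, note that $\beta(\ell)\gtrsim1$ on $O$. By (4), $\beta_n\ln n\gtrsim n^{-1/2}\beta_n^{1-\eta}|O|$, so $|O|=o(\sqrt n)$.

Choose a grid of unit spacing with at most $|O|$ points in $O$, and follow it from the left end of $W$. Each step starting outside $O$ raises $J$ by at most $\eta/2$. Any other step, or part of a step, raises it by $O(1)$, by Theorem 5. There are at most $2x$ steps. Therefore, throughout $W$,
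$$J(\ell)\le nC_n-(1-\eta)x+\eta x+o(x).$$
By Lemma 1 and the first bound in (14), the expectation of $(J(L)-nC_n+x)^+$ over $\{L\notin W\}$ is $o(x)$. So $\mathbb EJ(L)\le nC_n-(1-2\eta)x+o(x)$. This contradicts (14) and proves (13).

*Converse for the average constraint.* This case includes the peak constraint. We may assume that $K-k\,h_2(\beta_n)\ge nC-2x$.

Reveal the class $j=\lceil|\mathbf s(B)|^2\rceil$ to the receiver. Let $\pi_j$ be its probability and $\beta^{(j)}$ its minimum BER. Then $\mathbb Ej\le n\gamma+1$, $H(j)=O(\ln n)$ and $\mathbb E\beta^{(j)}\le\beta_n$. Within each class, (1) gives
$$K-k\,h_2(\beta^{(j)})\le nC(j/n)+\ln(1/\pi_j). \tag{15}$$
The mean of the left side is at least $K-k\,h_2(\beta_n)=nC-o(n)$. Strict concavity of $C(\cdot)$ then forces $j/n\to\gamma$ in probability.

Consequently, with probability $1-o(1)$, the class satisfies $j/n=\gamma+o(1)$, $\pi_j\ge n^{-3}$ and $\beta^{(j)}\le\beta_n\ln n$. In each such class, append one coordinate to make all energies equal to $j$. This changes $nC(j/n)$ by $O(1)$. Bound (13) holds along every sequence of such classes, and hence uniformly. It improves (15) by $(1-o(1))x$.

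Averaging over the classes and using concavity of $C(\cdot)$ gives $K-k\,h_2(\beta_n)\le nC-(1-o(1))x$. Q.E.D.

**Proof of Theorem 3:** Part (b) follows from part (a) and Theorem 1.

For part (a), write $\rho=\rho(R)\asymp C-R$ and $\Pi=\Pi_n(R)$. The hypothesis on $\Pi$ implies $n\rho^2\gtrsim\ln n$. Append one coordinate to make all energies equal. This changes $\rho$ and $\Pi$ by bounded factors, so we keep the same notation.

Put $w=\lceil1/\rho\rceil$, and suppose that $\mathrm{BER}=\eta\Pi$ with $\eta\le1$. By (5), there is $c>0$ such that
$$g(\ell)\gtrsim\rho\,\Pi\,e^{c\rho(\ell-K)}\qquad(K-w-1\le\ell\le nC).$$
Averaging (4) over offsets gives a grid $\ell_i=\ell_0+i$, with $K-w-1\le\ell_0\le K-w$, for which $\sum_ig(\ell_i)\beta(\ell_i)\le\eta\Pi$. In particular,
$$\sum_{i\ge0:\ \ell_i\le nC}\beta(\ell_i)\,e^{c\rho i}\lesssim\eta w. \tag{16}$$

There is an index $i_*=O(w\ln n)$ with $\ell_{i_*}\le nC$ and $H(\ell_{i_*})=o(w)$. To see this, put $i_1=\lceil3\ln n/(c\rho)\rceil$ and consider two cases.

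(i) If $\ell_{i_1}\le nC$, take $i_*=i_1$. Then (16) gives $\beta(\ell_{i_*})\lesssim n^{-2}$, so $H(\ell_{i_*})=o(1)$ by (1).

(ii) Otherwise $n\rho^2\lesssim\ln n$, so $w\gtrsim\sqrt{n/\ln n}$. On $[nC-\sqrt n,nC]$ we have $g\asymp n^{-1/2}$. Some grid point in this interval therefore has $\beta(\ell_{i_*})\lesssim\Pi$. By (1), $H(\ell_{i_*})\lesssim n^{1/2-\delta}\ln n=o(w)$.

By (4), $H(\ell_0)\ge w$. Sum Corollary 5.1(b) over $i<i_*$, and apply Hölder's inequality and (16):
$$w\lesssim\sum_{i<i_*}\beta(\ell_i)^{1/5}+o(w)\le\Bigl(\sum_{i<i_*}\beta(\ell_i)e^{c\rho i}\Bigr)^{1/5}\Bigl(\sum_{i\ge0}e^{-c\rho i/4}\Bigr)^{4/5}+o(w)\lesssim\bigl(\eta^{1/5}+o(1)\bigr)w .$$
Hence $\eta\gtrsim1$. Q.E.D.
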